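# A Short Proof and a Correction of the Width Rate for Debiased Conformal Threshold Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Wu, Shang, Tang, Kong, Jiang and Kong states that the width of the debiased conformal threshold ridge regression (DeCThRR) interval is within $O_p(n^{-\eta})$ of the oracle width. This note gives a short proof of that rate from Markov's inequality and one elementary integral. Some of their hypotheses were unavailable to me, and I complete them from Zhang and Politis (2022). With that completion the statement needs a repair, because DeCThRR thresholds before it debiases. I prove the rate for DeCThRR under two further conditions and show by example that neither can be dropped. If the two operations are exchanged, the same proof gives the rate without either condition.

*Key words and phrases:* Bias correction, Conformal prediction, Interval width, Sample quantile, Threshold ridge regression

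## 1. Introduction

A prediction interval is useful when it is both valid and short. Split conformal prediction guarantees validity for any fitted predictor (Vovk et al., 2005; Lei et al., 2018), so the remaining question is its width. For a bias-corrected form of the threshold ridge regression of Shao and Deng (2012), Theorem 3 of Wu et al. asserts that

$$\operatorname{Width}\big(\widehat C_{\rm DeCThRR}(X_{n+1})\big)-2q_{1-\alpha}=O_p(n^{-\eta}).\tag{1.1}$$

Here $2q_{1-\alpha}$ is the oracle width, and the positive singular values of the training design are at least of order $n^\eta$.

Two kinds of earlier argument bear on (1.1). The first expands the distribution of the residuals, which requires a smooth noise density and noise independent of the covariates (Lei et al., 2018, Theorem 3.1; Das et al., 2026). These conditions are not among the assumptions A1 and A3 of Theorem 3. The second observes that a residual quantile moves by at most the largest prediction error (Zhai et al., 2026, inequality (2)). This is very short, but with $m$ noise moments the bound of Zhang and Politis (2022, Theorem 1) on the largest of $n$ prediction errors is $O_p(n^{1/m-\eta})$, which misses (1.1). Other efficiency results appear in Burnaev and Vovk (2014), Le Bars and Humbert (2025) and Yao et al. (2025).

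The proof here counts the calibration scores that estimation error pushes across a fixed level. If the error at each point has root mean square at most $s$, the expected fraction that cross is $O(s)$. The argument needs no uniform bound on the realized prediction errors, no empirical process inequality, no smoothness of the density, and no independence between noise and covariates. The decomposition of the debiased ridge estimator and the union bound for variable selection come from Zhang and Politis (2022). Both are proved again below.

The result has two limitations. First, Wu et al. place Assumptions B1–B6 and their proofs in a supplement, of which I had only B1–B4 and the first sentence of B5. I take the rest of B5, and B6, from the corresponding assumptions of Zhang and Politis (2022), and I cannot compare my proof with that of Wu et al. line by line. Second, I do not prove (1.1) verbatim, because under these assumptions it is false. It fails even for a fixed, bounded model with an intercept and one binary covariate. Theorem 3 can hold as printed only if the clauses I have not seen exclude that model.

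Section 2 fixes notation, Section 3 states the theorem, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Preliminaries

### 2.1 Conformal Prediction

Split the indices $1,\dots,n$, independently of the data, into $D_{\rm train}$ and $D_{\rm cal}$, with $N=|D_{\rm cal}|$ of order $n$. Fit a predictor $\widehat\mu$ on $D_{\rm train}$. Put $k=\lceil(1-\alpha)(N+1)\rceil$, which is at most $N$ for large $n$. Let $\widehat q$ be the $k$th smallest of the scores $|Y_i-\widehat\mu(X_i)|$, $i\in D_{\rm cal}$. The conformal interval is

$$\widehat C(x)=[\widehat\mu(x)-\widehat q,\ \widehat\mu(x)+\widehat q\,].$$

In the model $Y_i=X_i^\top\beta+\epsilon_i$, the oracle interval is $C_o^*(x)=[x^\top\beta-q,\ x^\top\beta+q]$, where $q=q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $|\epsilon|$.

### 2.2 Threshold Ridge Regression

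Write the training data as $Y=\mathbf X\beta+\boldsymbol\epsilon$. Let $\mathbf X=\mathbf P\boldsymbol\Lambda\mathbf Q^\top$ be the thin singular value decomposition, with smallest positive singular value $\lambda_r$. For a ridge parameter $h_n>0$, define

$$\theta=\mathbf Q\mathbf Q^\top\beta,\qquad \mathbf H=h_n\mathbf Q(\boldsymbol\Lambda^2+h_n\mathbf I)^{-1}\mathbf Q^\top,\qquad \mathbf W=\mathbf Q(\boldsymbol\Lambda^2+h_n\mathbf I)^{-1}\boldsymbol\Lambda\mathbf P^\top .$$

The ridge estimator is

$$\widehat\theta=(\mathbf X^\top\mathbf X+h_n\mathbf I)^{-1}\mathbf X^\top Y=\mathbf WY=\bar\theta+\mathbf W\boldsymbol\epsilon,\qquad \bar\theta=(\mathbf I-\mathbf H)\theta.\tag{2.1}$$

The threshold ridge estimator is $T(\widehat\theta)$, where $T(v)_j=v_j\mathbf 1\{|v_j|>a_n\}$.

### 2.3 Bias in High-Dimensional Settings

The ridge bias is $-\mathbf H\theta$. Multiplying by $\mathbf I+\mathbf H$ makes it quadratic in $\mathbf H$:

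$$\check\theta:=(\mathbf I+\mathbf H)\widehat\theta=\theta-\mathbf H^2\theta+(\mathbf I+\mathbf H)\mathbf W\boldsymbol\epsilon.\tag{2.2}$$

This is equation (15) of Zhang and Politis (2022).

## 3. Debiased Conformal Threshold Ridge Regression

### 3.1 DeCThRR

Thresholding and debiasing can be composed in two orders:

$$\widehat\mu_{\rm DeCThRR}(x)=x^\top(\mathbf I+\mathbf H)\,T(\widehat\theta),\qquad \widehat\mu_{\rm ZP}(x)=x^\top T(\check\theta).$$

The first is the predictor in equations (2.3) and (3.7) of Wu et al. The second is that of Zhang and Politis. Denote their conformal intervals by $\widehat C_{\rm DeCThRR}$ and $\widehat C_{\rm ZP}$.

Let $\mathcal M=\{j:|\theta_j|>a_n\}$, let $\mathbf D$ be the coordinate projection onto $\mathcal M$, and put $\mathbf K=\mathbf H\mathbf D-\mathbf D\mathbf H$. Then

$$(\mathbf I+\mathbf H)\mathbf D\widehat\theta=\mathbf D\check\theta+\mathbf K\widehat\theta.\tag{3.1}$$

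So when both methods select $\mathcal M$, their predictions differ by exactly $x^\top\mathbf K\widehat\theta$.

### 3.2 Theoretical Properties

As in Wu et al., the results are conditional on the training design $\mathbf X$. The data distribution may depend on $n$, but constants do not. The labels below are theirs. Their A2, which requires symmetric unimodal noise independent of the covariates, is not assumed.

**A1** The pairs $(X_i,Y_i)$, $i\le n+1$, are sampled i.i.d. The linear model is correct, so $\mathbb E(\epsilon_i\mid X_i)=0$.

**A3** The marginal density of $|\epsilon|$ is at most $\overline f$ everywhere, and at least $\underline f>0$ on $[q-u_0,q+u_0]$ for some $u_0>0$.

**B1** $\lambda_r=\Omega(n^\eta)$, where $0<\eta\le1$.

**B2** $\|\theta\|=O(n^{\alpha_\theta})$ and $p=O(n^{\alpha_p})$, where $0<\alpha_\theta<4\eta$ and $\alpha_p>0$.

**B3** The training errors satisfy $\mathbb E|\epsilon_i|^m\le\nu^m$ for a constant $\nu$ and an even integer $m>\alpha_p/\eta$.

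**B4** $h_n=O(n^\delta)$, where $2\delta<3\eta-\alpha_\theta$.

**B5** $a_n\asymp n^{-\alpha_a}$, where $0<\alpha_a<\eta-\alpha_p/m$. The set $\mathcal M$ is nonempty, and for a constant $c_a\in(0,1)$,

$$|\theta_j|\le c_aa_n\quad(j\notin\mathcal M),\qquad|\theta_j|\ge a_n/c_a\quad(j\in\mathcal M).\tag{3.2}$$

**B6** $\max_{i\le n}\|\mathbf Q^\top\mathbf DX_i\|=O_p(1)$ and $\max_{i\le n}|X_i^\top(\beta-\mathbf D\theta)|=O_p(n^{-\eta})$.

In B3 the moment is read conditionally on $\mathbf X$. In B5, Wu et al. write $a_n=O(n^{-\alpha_a})$, which I read as an exact order, as in Zhang and Politis. The second sentence of B5 and all of B6 are the reconstructed clauses. They follow from Assumptions 1, 4 and 5 of Zhang and Politis, with the $X_i$ as the linear combinations of interest. In the notation of both papers, $\|\mathbf Q^\top\mathbf DX_i\|^2=\sum_\ell c_{i\ell}^2$.

DeCThRR thresholds a vector with mean $\bar\theta$, so its analysis uses the gap condition for that vector.

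**B5′** The inequalities (3.2) also hold with $\bar\theta$ in place of $\theta$, for the same $\mathcal M$.

This follows from B5, with a larger $c_a$, whenever $\|\mathbf H\theta\|_\infty=o(a_n)$.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and assume A1, A3 and B1–B6.*

*(a) Assume also B5′, and let $\kappa_n\to0$ be a nonnegative deterministic sequence with*

$$\max_{i\in D_{\rm cal}}\big\{|X_i^\top\mathbf K\bar\theta|+n^{-\eta}\|\mathbf Q^\top\mathbf KX_i\|\big\}=O_p(\kappa_n).\tag{3.3}$$

*Then*

$$\operatorname{Width}\big(\widehat C_{\rm DeCThRR}(X_{n+1})\big)-2q=O_p(n^{-\eta}+\kappa_n).$$

*In particular, (1.1) holds if $\kappa_n=O(n^{-\eta})$.*

*(b) With no further assumption,*

$$\operatorname{Width}\big(\widehat C_{\rm ZP}(X_{n+1})\big)-2q=O_p(n^{-\eta}).$$

*In each part, the same bound holds for the Lebesgue measure of $\widehat C(X_{n+1})\,\triangle\,C_o^*(X_{n+1})$.*

The last assertion is the conclusion of Theorem 4 of Wu et al., with a rate added.

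The matrix $\mathbf H$ is a function of $\mathbf X^\top\mathbf X$. Hence $\mathbf K=0$ if $\mathcal M$ contains every coordinate, or if the training columns in $\mathcal M$ are orthogonal to the others. In general $\mathbf K\bar\theta$ is of first order in $\mathbf H$, like the uncorrected ridge bias.

Wu et al. define their selected set through the estimator. If (3.2) is imposed on that random set, it forces the set to equal $\mathcal M$. On that reading, part (a) needs neither B5′ nor Step 1 of the proof.

## 4. Examples

Fix $\alpha\in(0,1/2)$ and split the sample into equal halves. Let $X=(1,Z)^\top$ with $Z\sim\operatorname{Bernoulli}(1/2)$. Let $\epsilon$ be symmetric and independent of $Z$, and let $|\epsilon|$ have density $1-\alpha$ on $[0,1]$ and $\alpha$ on $(1,2]$. Then $q=1$, and A1, A2 and A3 all hold.

Condition on training designs in which the proportion of $Z_i=1$ tends to $1/2$, as it does almost surely. Take $h_n=n^{2/3}$ and $\beta=(1,-bn^{-1/3})^\top$, with two choices of $b$ and $a_n$.

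**Case 1: An Irrelevant Covariate.** Take $b=0$ and $a_n=n^{-1/4}$. The data distribution does not depend on $n$.

**Case 2: A Weak Covariate.** Take $b=3$ and $a_n=2n^{-1/3}$.

**Proposition 1.** *In both cases B1–B6 hold with $\eta=1/2$, but*

$$n^{1/3}\Big\{\operatorname{Width}\big(\widehat C_{\rm DeCThRR}(X_{n+1})\big)-2q\Big\}\ \xrightarrow{\ p\ }\ 2(4-b)\,\frac{1-2\alpha}{1+2\alpha}>0 .$$

*Thus (1.1) fails. In Case 1, B5′ holds and (3.3) holds with $\kappa_n=n^{-1/3}$. In Case 2, $\mathbf K=0$ and B5′ fails.*

Case 1 shows that the term $\kappa_n$ in Theorem 1(a) can be attained. There the selected set equals $\mathcal M$ with probability tending to one, so faulty selection is not the cause. Thresholding removes the ridge bias of the second coefficient, and the correction then subtracts that bias again. Case 2 shows that B5′ cannot be dropped. In both cases $\widehat C_{\rm ZP}$ has the rate $n^{-1/2}$, by Theorem 1(b).

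## 5. Conclusion

A pointwise mean square bound on the predictor is enough to control the width of a split conformal interval. For debiased threshold ridge regression it gives the rate $n^{-\eta}$ over the whole range of exponents in B1–B5, provided debiasing comes first. In the order used by DeCThRR, a first-order bias can survive. Exchanging the two operations costs no extra computation and keeps finite-sample coverage, since the predictor still depends only on the training data.

## Supplementary Materials

### S1 Two Lemmas

The first lemma locates a sample quantile by counting observations below two fixed levels. That device is classical (Serfling, 1980, Section 2.3), and Steinberger and Leeb (2016) combine it with Markov's inequality for residuals. The rate here comes from the crossing bound (S.1). The $R_i$ may be arbitrarily dependent.

**Lemma 1.** *Assume A3. Let $U_1,\dots,U_N$ be i.i.d. copies of $|\epsilon|$, and let $R_1,\dots,R_N$ satisfy $\mathbb E\{(R_i-U_i)^2\mid U_i\}\le s^2$ for a constant $s>0$. Then, for $0<u\le u_0$,*

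$$\mathbb P\big(|R_{(k)}-q|>u\big)\le\frac{8\overline fs+2N^{-1/2}}{\underline f\,u}.$$

*Proof.* Fix $t$. The indicators of $\{R_i\le t\}$ and $\{U_i\le t\}$ differ only if $|R_i-U_i|\ge|U_i-t|$. By Markov's inequality given $U_i$, this has probability at most

$$\mathbb E\min\Big\{1,\frac{s^2}{(U_i-t)^2}\Big\}\le\overline f\int_{\mathbb R}\min\Big\{1,\frac{s^2}{v^2}\Big\}\,dv=4\overline fs.\tag{S.1}$$

Let $F$ be the distribution function of $U_i$, and let $\widehat G$ be the empirical distribution function of the $R_i$. The average of the indicators of $\{U_i\le t\}$ has mean $F(t)$ and variance at most $1/(4N)$. So $e(t)=|\widehat G(t)-F(t)|$ satisfies

$$\mathbb E\,e(t)\le4\overline fs+\tfrac12N^{-1/2}.$$

If $R_{(k)}>q+u$, then $\widehat G(q+u)\le(k-1)/N\le1-\alpha+1/N$, while $F(q+u)\ge1-\alpha+\underline fu$. If $R_{(k)}<q-u$, then $\widehat G(q-u)\ge k/N\ge1-\alpha$, while $F(q-u)\le1-\alpha-\underline fu$. In either case

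$$e(q+u)+e(q-u)+1/N\ge\underline fu,$$

and Markov's inequality finishes the proof. $\square$

**Lemma 2.** *Assume A1 and B1–B4. There is a constant $C$ such that, for large $n$ and every deterministic $v\in\mathbb R^p$,*

$$\|v^\top(\widehat\theta-\bar\theta)\|_{L^m}+\|v^\top(\check\theta-\theta)\|_{L^m}\le Cn^{-\eta}\|\mathbf Q^\top v\|.$$

*Proof.* Given $\mathbf X$, the training errors are independent and centered. For any deterministic $w$,

$$\|w^\top\boldsymbol\epsilon\|_{L^m}\le m\nu\|w\|.\tag{S.2}$$

This is a form of the inequality of Whittle (1960), and for even $m$ it can be checked directly. Expand $\mathbb E(w^\top\boldsymbol\epsilon)^m$, and group the terms by the partition of the $m$ factors into blocks with equal index. A partition with a singleton block contributes zero. Any other contributes at most $\nu^m\prod_B\sum_i|w_i|^{|B|}\le\nu^m\|w\|^m$, the product being over its blocks. There are at most $m^m$ partitions, which gives (S.2).

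The definitions of $\mathbf W$ and $\mathbf H$ show that $\|\mathbf W^\top v\|$ and $\|\mathbf W^\top(\mathbf I+\mathbf H)v\|$ are at most $2\lambda_r^{-1}\|\mathbf Q^\top v\|$. By (S.2) and B1, the noise terms in (2.1) and (2.2) satisfy the required bound. For the bias in (2.2),

$$|v^\top\mathbf H^2\theta|\le h_n^2\lambda_r^{-4}\|\theta\|\,\|\mathbf Q^\top v\|=O(n^{2\delta-4\eta+\alpha_\theta})\,\|\mathbf Q^\top v\|,$$

and the exponent is less than $-\eta$ by B4. $\square$

### S2 Proof of Theorem 1

The two parts are proved together. Put $\rho_n=n^{-\eta}+\kappa_n$. For part (b), set $\kappa_n=0$ and omit every term containing $\mathbf K$.

*Step 1: Selection.* Let $\xi=\widehat\theta-\bar\theta$ in part (a), and $\xi=\check\theta-\theta$ in part (b). Apply Lemma 2 to the coordinate vectors. Markov's inequality and a union bound give

$$\mathbb P\{\|\xi\|_\infty\ge(1-c_a)a_n\}=O(p\,n^{-m\eta}a_n^{-m})=O(n^{\alpha_p-m\eta+m\alpha_a})\to0.$$

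Call the complementary event $E_n$. Since $1/c_a-1\ge1-c_a$, the gap condition (B5′ in part (a), B5 in part (b)) shows that on $E_n$ the map $T$ keeps exactly the coordinates in $\mathcal M$.

*Step 2: Error at one point.* Define, on the whole sample space,

$$\Delta(x)=(\mathbf Dx)^\top(\check\theta-\theta)-x^\top(\beta-\mathbf D\theta)+x^\top\mathbf K\bar\theta+x^\top\mathbf K(\widehat\theta-\bar\theta).$$

By (3.1), on $E_n$ we have $\widehat\mu(x)-x^\top\beta=\Delta(x)$ for all $x$. Since $\mathbf K^\top=-\mathbf K$ and $m\ge2$, Lemma 2 gives

$$s(x):=\|\Delta(x)\|_{L^2}\le Cn^{-\eta}\big(\|\mathbf Q^\top\mathbf Dx\|+\|\mathbf Q^\top\mathbf Kx\|\big)+|x^\top(\beta-\mathbf D\theta)|+|x^\top\mathbf K\bar\theta|.$$

Fix $\gamma>0$. By B6 and (3.3), there is a constant $L$ such that, for large $n$, the event $\max_{i\in D_{\rm cal}}s(X_i)\le L\rho_n$ has probability at least $1-\gamma$.

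*Step 3: Calibration.* For $i\in D_{\rm cal}$, put

$$U_i=|\epsilon_i|,\qquad R_i=\big|\epsilon_i-\Delta(X_i)\mathbf 1\{s(X_i)\le L\rho_n\}\big|.$$

With probability at least $1-\gamma-o(1)$, the $R_i$ are exactly the conformal scores. The pair $(X_i,\epsilon_i)$ is independent of the training errors, so

$$\mathbb E\{(R_i-U_i)^2\mid X_i,\epsilon_i\}\le s(X_i)^2\,\mathbf 1\{s(X_i)\le L\rho_n\}\le L^2\rho_n^2 .$$

Lemma 1 therefore gives, for each fixed $L'>0$ and large $n$,

$$\mathbb P(|\widehat q-q|>L'\rho_n)\le\gamma+o(1)+\frac{8\overline fL+2N^{-1/2}/\rho_n}{\underline f\,L'}.\tag{S.3}$$

It remains to see that $N^{-1/2}/\rho_n$ is bounded. As $\mathcal M$ is nonempty, $\|\theta\|>a_n\ge n^{-\eta}$ for large $n$. By B6, uniformly over the training rows,

$$X_i^\top\theta=X_i^\top\beta=(\mathbf Q^\top\mathbf DX_i)^\top\mathbf Q^\top\theta+X_i^\top(\beta-\mathbf D\theta)=O(\|\theta\|).$$

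Hence $\lambda_r\|\theta\|\le\|\mathbf X\theta\|=O(n^{1/2}\|\theta\|)$. This forces $\eta\le1/2$, so $N^{-1/2}=O(\rho_n)$. Taking $L'$ large in (S.3) shows that $\widehat q-q=O_p(\rho_n)$. The width is $2\widehat q$, so both width bounds follow.

Finally, $X_{n+1}$ has the law of a calibration covariate and is independent of the training errors. Step 2 and Markov's inequality thus give $\Delta(X_{n+1})=O_p(\rho_n)$. On $E_n$, the symmetric difference of the two intervals has measure at most $2|\Delta(X_{n+1})|+2|\widehat q-q|$, which proves the last assertion. $\square$

*Remark.* Nonemptiness of $\mathcal M$ was used only to absorb $N^{-1/2}$. Without it, the same proof gives the theorem with $n^{-1/2}$ added to each rate.

### S3 Proof of Proposition 1

Write $\tau=n^{-1/3}$. The design satisfies

$$\frac1n\mathbf X^\top\mathbf X\to\frac14\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\text{so}\qquad\mathbf H=4\tau\begin{pmatrix}1&-1\\-1&2\end{pmatrix}+o(\tau).$$

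For large $n$ it has full rank, and $\theta=\beta$. Assumptions B1–B5 hold with

$$\eta=\tfrac12,\quad\alpha_\theta=\tfrac1{10},\quad\alpha_p=1,\quad m=8,\quad\delta=\tfrac23,\quad c_a=\tfrac23 .$$

In Case 1, $\alpha_a=1/4$ and $\mathcal M=\{1\}$. In Case 2, $\alpha_a=1/3$ and $\mathcal M=\{1,2\}$. Assumption B6 holds because $\|X_i\|\le\sqrt2$ and $\mathbf D\theta=\beta$.

By (2.1) and Lemma 2,

$$\bar\theta=\big(1-4\tau,\ (4-b)\tau\big)^\top+o(\tau),\qquad\widehat\theta=\bar\theta+O_p(n^{-1/2}).$$

In Case 1, $\bar\theta_2/a_n\to0$, so B5′ holds, and $\|\mathbf K\|=O(\tau)$ gives (3.3) with $\kappa_n=\tau$. In Case 2, $\bar\theta_2/a_n\to1/2$, so B5′ fails, and $\mathbf D=\mathbf I$ gives $\mathbf K=0$.

In both cases, with probability tending to one, $T$ keeps the first coordinate of $\widehat\theta$ and deletes the second. Therefore

$$(\mathbf I+\mathbf H)T(\widehat\theta)=(1,-4\tau)^\top+o_p(\tau).$$

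The prediction error at $(1,z)^\top$, $z\in\{0,1\}$, is thus $-zd+o_p(d)$, where $d=(4-b)\tau$.

Let $F$ be the distribution function of $|\epsilon|$, and let $G$ be that of a calibration score given the training data. By symmetry, $\mathbb P(|\epsilon-v|\le t)=\{F(t+v)+F(t-v)\}/2$ for $|v|\le t$. The function $F$ is Lipschitz, with slope $1-\alpha$ just below $1$ and slope $\alpha$ just above. So for fixed $c\in[0,1]$,

$$\begin{aligned}G(1+cd)&=\tfrac12F(1+cd)+\tfrac14F\big(1+(c+1)d\big)+\tfrac14F\big(1+(c-1)d\big)+o_p(d)\\&=1-\alpha+\tfrac d4\{(1+2\alpha)c-(1-2\alpha)\}+o_p(d).\end{aligned}$$

At this point the empirical distribution function of the scores differs from $G$ by $O_p(n^{-1/2})=o_p(d)$. Also $k/N=1-\alpha+o(d)$. Put $c_*=(1-2\alpha)/(1+2\alpha)\in(0,1)$. Then $\mathbb P(\widehat q\le1+cd)$ tends to $0$ for $0\le c<c_*$, and to $1$ for $c_*<c\le1$. Hence $(\widehat q-1)/d\to c_*$ in probability, which is the stated limit. $\square$
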